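# Fully efficient sequential design for local linear smoothing of non-smooth curves and surfaces

Claude

*Autonomous unpublished manuscript*

A sequential rule is constructed for choosing the design points and local bandwidths in local linear regression on the $d$-dimensional cube. With probability 1, its normalized integrated squared error converges to the infimum of the usual asymptotic mean integrated squared error over all design densities and all local bandwidth matrices. The limiting design is not truncated. The errors, whose scale may vary continuously with location, need only have finite variance. The regression function may be discontinuous, but it must be bounded and a maximal-function version of its curvature must be integrable to the power $2d/(d+8)$. This exponent cannot be lowered for any sequential procedure. Under the same condition, non-sequential designs cannot guarantee a better power of the sample size than $n^{-4/(d+8)}$, whereas the rule achieves $n^{-4/(d+4)}$. The rule uses replicated observations, and replaces kernel weights by ordinary least squares on a set whose volume tends to zero.

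*Keywords:* bandwidth matrix; integrated squared error; local linear regression; maximal function; optimal design; sequential design

## 1. Introduction

Optimal design densities for kernel regression were studied by Müller (1984), and Faraway (1990) proposed choosing the design points sequentially. Cheng, Hall and Titterington (1998), referred to below as CHT, treated local linear smoothing of a curve $g$ on an interval. They showed that if the bandwidth varies optimally with location, the best design density is proportional to $|g''|^{2/9}$. Their Theorem 2.1 states that a batch-sequential rule almost surely attains the asymptotic error of a truncated version of this density, confined to a fixed range $[\eta,\eta^{-1}]$. It assumes that $g''$ is continuous with finitely many zeros, and that the errors have moments of every order.

Later work has followed two lines. The first concerns optimal constants for smooth functions. Efromovich (2008) obtained sharp minimax results under heteroscedastic errors, and Zhao and Yao (2012) developed sequential designs for variance, distribution and quantile functions. Panknin, Müller and Nakajima (2021) derived the optimal density for multivariate local polynomials with scalar bandwidths. They also began a theory for bandwidth matrices, and described the estimation of these as open.

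The second line concerns functions with singularities; see Hall and Molchanov (2003), Castro, Willett and Nowak (2005) and Bull (2013). Here sequential design can improve the rate of convergence. The bounds give rates, up to logarithmic factors, and rely on structural assumptions such as the cusp-free condition of Castro *et al.* or Bull's detectability condition.

We show that the exact constant of the first line can be attained for a broad class of functions of the second kind. For a bounded curve, all that is needed is that a maximal-function version of $|g''|$ be integrable to the power $2/9$. This permits jumps, cusps and infinitely many oscillations, and no smaller exponent suffices for any procedure. We also remove CHT's truncation and reduce their moment condition to finite variance. The result holds in every dimension, with an unknown continuous error scale and with empirically chosen bandwidth matrices. We know of no earlier result that gives the constant of the optimal design for functions with unbounded curvature.

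Section 2 describes the rule, which differs from that of CHT, and states the theorems. Section 3 gives examples, and Section 4 contains the proofs.

The design space is $\mathscr I=[0,1]^d$. An observation at $x$ has the form
$$Y=g(x)+\sigma(x)\varepsilon, \tag{1.1}$$
where $g$ and $\sigma$ are unknown and each observation carries a new, independent copy of $\varepsilon$. A design point may depend on all earlier observations, and may be used more than once.

## 2. An algorithm and its properties

### 2.1. Algorithm for the design and the bandwidths

Let $K$ be a kernel on $\mathbb R^d$ with $\int uu^{\rm T}K(u)\,du=\mu_2\,{\rm Id}$, and put $\kappa_1=\int K^2$ and $\kappa_2=\mu_2^2$. The class $\mathscr B$ of permitted bandwidths is either the set of all symmetric positive definite matrices or the set of positive multiples of ${\rm Id}$. We write $|\cdot|$ for the operator norm of a matrix and for the volume of a set.

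As in CHT, fix $r>1$ and let step $k$ have nominal sample size $n=n_k=\lfloor r^k\rfloor$. Put $\delta=n^{-1/(d+4)}$, and begin at the first $k\ge2$ for which $\delta<1/4$. For a half-open dyadic cube $I$ of side $h_I$, define
$$\rho_I=h_I/\delta,\qquad t_I=\delta^2\rho_I^{-d/4},\qquad v_I=|I|\rho_I^{-d/2}.$$
Each step has two parts. Part (a) is a pilot experiment, using only new observations, which determines the design and bandwidths. Part (b) produces the estimator $\hat g_k$.

**Part (a).** (i) *Error scale.* Divide $\mathscr I$ into $k^d$ congruent cubes. At the centre of each, take $2k-1$ groups of $k$ replicates. On that cube let $\hat\sigma^2$ be $k^{-1}$ plus the median of the $2k-1$ sample variances.

(ii) *Contrasts.* Let $\psi_{I1},\dots,\psi_{Ip}$ be a basis of the polynomials of degree at most 2, orthonormal for the uniform law on $I$, and obtained by rescaling a fixed basis on $\mathscr I$. To draw a *contrast* on $I$, take independent uniform points $V_0,\dots,V_p$ in $I$ and define $c_0,\dots,c_p$ by the identity
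$$\sum_{i=0}^pc_iy_i=\{(p+1)!\}^{-1/2}\det\big(\psi_{I1}(V_i),\dots,\psi_{Ip}(V_i),y_i\big)_{0\le i\le p}.$$
Let $c_*\ge1$ be an upper bound for $\sum c_i^2$ that depends only on $d$, and define $\theta>0$ by $\theta^2=2^{d+8}c_*\sup\hat\sigma^2$.

(iii) *Test for lack of fit.* A cube with $t_I\ge1$ is accepted without sampling. Otherwise let $J_I$ be the least integer with $2^{J_I}t_I\ge1$. At each level $j=1,\dots,J_I$, draw $\lceil4^j/j^3\rceil$ independent contrasts. For each contrast form $2j-1$ independent values of $\sum c_i\bar Y_i$, where $\bar Y_i$ is the mean of $\lceil(2^jt_I)^{-2}\rceil$ new observations at $V_i$. Reject $I$ if, for some level $j$ and some contrast at that level, the median of these values exceeds $2\theta\,2^jt_I$ in modulus.

(iv) *Cells.* Test all dyadic cubes with side in $(\delta^{1/2}/2,\delta^{1/2}]$, which we call *roots*. Replace each rejected cube by its $2^d$ children, test those, and continue. The accepted cubes, called *cells*, partition $[0,1)^d$.

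In each cell $I$, observe responses at three independent sets of $\lceil t_I^{-2}\rceil$ uniform points. Let $\tilde P_I$ be the quadratic whose $j$th coefficient is the median of the three sample means of $Y\psi_{Ij}(X)$. Write $\hat G_I$ for its Hessian, and $\hat\sigma_I$ for the value of $\hat\sigma$ at the centre of $I$.

(v) *Design and bandwidths.* Put $L_I=\min(k,\rho_I^{1/2})$, and call a cell *regular* if $\max(1,|\hat G_I|)\le L_I$. For a regular cell let $D_I$ minimize
$$\hat\sigma_I(\det D)^{-1/2}+\tfrac d8\{{\rm tr}(D\hat G_ID)\}^2 \tag{2.1}$$
over those $D\in\mathscr B$ whose eigenvalues lie in $[L_I^{-1},L_I]$. Ties are broken by any measurable rule. Define
$$z_I=\hat\sigma_I(\det D_I)^{-1/2},\qquad Z=\sum_{I\ \rm regular}|I|z_I,\qquad b=(d\kappa_1Z/\kappa_2)^{1/(d+4)}. \tag{2.2}$$
On a regular cell the design density is $\hat f_k=z_I/Z$ and the bandwidth is $B_I=\delta bD_I$. Elsewhere $\hat f_k=0$.

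**Part (b).** (i) *Main sample.* Let $U_1,U_2,\dots$ be independent uniform points of $\mathscr I$, drawn once and used at every step. Put $m_k(x)=\lfloor n\hat f_k(x)\rfloor$, and write $m_I$ for its value on the cell $I$. Observe a response at each $U_i$ with $i\le m_k(U_i)$, unless one was observed there at an earlier step.

(ii) *Tiles.* Divide each cell $I$ into congruent dyadic cubes $T$, called *tiles*, as large as possible subject to
$$h_T\le\delta,\qquad \min(1,h_T^2|\hat G_I|)\le t_T. \tag{2.3}$$
A tile is *inner* if its cell $I$ is regular and contains the support of $K\{B_I^{-1}(\cdot-x)\}$ for every $x\in T$. The other tiles are *outer*.

(iii) *Fit.* For $x$ in an inner tile, $\hat g_k(x)$ is the local linear estimator computed from the main sample with weights $K\{B_I^{-1}(U_i-x)\}$, $i\le m_I$. It is set to zero if the fit is not unique. Divide each outer tile $T$ into $4^d$ congruent subcubes, and observe responses at $\lceil t_T^{-2}\rceil$ new uniform points in each. On $T$, let $\hat g_k$ be the affine function fitted to these observations by ordinary least squares.

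Let $N_k$ be the number of observations taken up to the end of step $k$, counting all pilot observations and replicates. The only inputs to the algorithm are $r$, $K$ and $\mathscr B$.

### 2.2. Motivation

Write $G(x)$ for the Hessian of $g$. With design density $f$ and bandwidth $B$, the standard approximation to the mean squared error of local linear smoothing is
$$H_n(x,B|f)=\frac{\kappa_1\sigma(x)^2}{nf(x)\det B}+\frac{\kappa_2}4\,[{\rm tr}\{BG(x)B\}]^2;$$
see Ruppert and Wand (1994). Define
$$\chi(G)=\inf\{|{\rm tr}(DGD)|:D\in\mathscr B,\ \det D=1\}.$$
For scalar bandwidths $\chi(G)=|{\rm tr}\,G|$. For general matrices $\chi(G)=d|\det G|^{1/d}$ if $G$ is definite, by the arithmetic–geometric mean inequality, and $\chi(G)=0$ otherwise. This dichotomy is well known; see Terrell and Scott (1992) and Fan *et al.* (1997). In both cases $\chi$ is continuous. Put
$$q=\frac{2d}{d+8},\qquad\phi=\sigma^{8/(d+8)}\chi(G)^q,\qquad A=\int_{\mathscr I}\phi,\qquad\kappa=\frac{d+4}{4d}(d\kappa_1)^{4/(d+4)}\kappa_2^{d/(d+4)}.$$
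Minimizing over the shape of $B$ and then over its size gives $\inf_BH_n=\kappa(nf)^{-4/(d+4)}\phi^{(d+8)/(d+4)}$. By Hölder's inequality, the infimum over positive densities is
$$\inf_f\int_{\mathscr I}\inf_{B\in\mathscr B}H_n(x,B|f)\,dx=\kappa A^{(d+8)/(d+4)}n^{-4/(d+4)}. \tag{2.4}$$
When $0<A<\infty$, the optimal design is $f_0=\phi/A$.

At the optimum, $\det B$ is proportional to $\sigma^2f^{-2}$. CHT observed this relation for $d=1$ and constant $\sigma$, and it is built into (2.2). It makes each observation contribute about equally to the integrated variance, which is why two moments are enough. It also dictates the tolerances $t_I$, which satisfy
$$t_I^{-2}=nv_I,\qquad|I|t_I^2=\delta^4v_I,\qquad(t_I/h_I^2)^q=\rho_I^{-d/2},\qquad v_I^2=\delta^d|I|. \tag{2.5}$$
Thus $v_I$ measures both the share of the observations and the share of the squared error that result from working to accuracy $t_I$ on $I$.

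The main difficulty is to find the places where $g$ is rough while using only $o(n)$ observations. Local averages can miss them, because oscillations cancel. The test therefore uses replicates at random points. It takes a few accurate contrasts to find small, widespread departures from a quadratic, and many crude ones to find large, rare departures. This allocation adapts Levin's work-investment strategy from property testing (see Goldreich 2017). The factor $j^{-3}$ keeps the cost of a test at $O(t_I^{-2})$. The resulting loss of power is logarithmic only in the ratio of the cube's lack of fit to its tolerance, and Step 1 of the proof shows that this loss is summable over scales.

Adaptive dyadic subdivision goes back to Birman and Solomyak (1967); see DeVore (1998) for its analysis by maximal functions. The use of medians of means follows Nemirovsky and Yudin (1983).

### 2.3. Properties

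Write $\|u\|_{s,Q}$ for the $L^s$ norm of $u$ under the uniform law on $Q$. Define
$$M_s(x)=\sup_{Q\ni x}\ h_Q^{-2}\inf_{\ell\ \rm affine}\|g-\ell\|_{s,Q},$$
where $Q$ ranges over the axis-parallel cubes in $\mathscr I$ and $h_Q$ is the side of $Q$. This is one of the maximal functions studied by DeVore and Sharpley (1984). It is non-decreasing in $s$, and it is bounded when $g$ has two continuous derivatives on $\mathscr I$. Conditions (C) are the following.

- **(C1)** The function $g$ is bounded and Borel measurable, and $\int_{\mathscr I}M_s^q<\infty$ for some $s\in(2,\infty]$.
- **(C2)** The function $\sigma$ is continuous and positive on $\mathscr I$, $E\varepsilon=0$ and $E\varepsilon^2=1$.
- **(C3)** The kernel is a Hölder continuous, compactly supported probability density, with $K(-u)=K(u)$ and $\int uu^{\rm T}K(u)\,du=\mu_2\,{\rm Id}$.

Under (C1), $g$ has a second-order Taylor polynomial in the mean-square sense at almost every point; see Step 1 in Section 4.1. From now on $G$ is the Hessian of that polynomial.

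**Theorem 2.1.** *Assume* (C). *Then $A<\infty$ and, with probability 1, the total volume of the outer tiles tends to zero and*
$$N_k^{4/(d+4)}\int_{\mathscr I}(\hat g_k-g)^2\to\kappa A^{(d+8)/(d+4)}. \tag{2.6}$$
*If $A>0$ then also, with probability 1, $N_k/n_k\to1$, $\int|\hat f_k-f_0|\to0$ and*
$$\Big\{\int_{\mathscr I}(\hat g_k-g)^2\Big\}\Big/\Big\{\inf_f\int_{\mathscr I}\inf_{B\in\mathscr B}H_{N_k}(\cdot,B|f)\Big\}\to1. \tag{2.7}$$

For the converse, let $n_k\to\infty$ be any sequence of integers. A *procedure* chooses each design point as a measurable function of the earlier observations and of an independent randomization, and computes an estimator $\check g_k$ from the first $n_k$ observations. It is *non-sequential* if its design points do not depend on the responses.

**Theorem 2.2.** *Fix a procedure, an error law and scale (possibly zero), and $a\in(0,d/2)$. Consider the statement*
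$$\limsup_{k\to\infty}\ n_k^{\gamma}\int_{\mathscr I}(\check g_k-g)^2=\infty\quad\text{with probability 1}. \tag{2.8}$$

(i) *There is a continuous $g$ with $\int M_\infty^a<\infty$ for which* (2.8) *holds for every $\gamma>2a/(d-2a)$.*

(ii) *If the procedure is non-sequential, there is such a $g$ for which* (2.8) *holds for every $\gamma>2a/d$.*

(iii) *There is a bounded $g$, locally constant at almost every point, for which* (2.8) *holds for every $\gamma>0$.*

**Remark 2.1** *Comparison with CHT.* Take $d=1$ and constant $\sigma>0$. The conditions of CHT then imply (C) and $A>0$, and (2.6) becomes
$$N_k^{4/5}\int(\hat g_k-g)^2\to\tfrac54(\kappa_1\sigma^2)^{4/5}\kappa_2^{1/5}\Big(\int|g''|^{2/9}\Big)^{9/5}.$$
Whenever $g''$ has a zero, this limit is strictly smaller than theirs for every threshold $\eta$, because $f_0$ is the unique optimal density. Their rule also needs an interval known to contain the optimal bandwidth constant, which is not needed here.

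**Remark 2.2** *Sharpness.* The equation $2a/(d-2a)=4/(d+4)$ has the solution $a=q$. By (i), if $q$ in (C1) is replaced by a smaller number, no procedure attains even the rate in (2.6) for all such $g$. By (iii), $M_s$ cannot be replaced by $|G|$.

Part (ii), with $a=q$, shows that under (C1) no non-sequential procedure guarantees an exponent better than $4/(d+8)$. For curves this is $4/9$, against $4/5$ in Theorem 2.1.

**Remark 2.3** *Meaning of efficiency.* As in CHT's theorem, efficiency is measured against the asymptotic error formula for local linear smoothing. We do not claim that (2.4) is a lower bound for all estimators at a fixed $g$. Superefficiency rules out such a bound (Brown, Low and Zhao 1997). Indeed, (4.5) below shows that the piecewise quadratic pilot has error of smaller order at each fixed $g$, although it gives no rate for this gain.

## 3. Examples and numerical efficiencies

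### 3.1. Functions covered by the theorem

Suppose that $g$ is bounded and is twice continuously differentiable off a non-empty closed set $F$, with $|G(x)|\le C\,{\rm dist}(x,F)^{-\alpha}$ for some $\alpha\ge2$. Use Taylor's theorem on cubes of diameter less than ${\rm dist}(x,F)/2$, and boundedness on larger cubes. This gives $M_\infty(x)\le C'\,{\rm dist}(x,F)^{-\alpha}$. Hence (C1) holds if the $u$-neighbourhood of $F$ has volume $O(u^\beta)$ for some $\beta>\alpha q$.

For $d=1$ and finite $F$ the requirement is $\alpha<9/2$. This covers piecewise smooth curves with jumps. It also covers $\{x(1-x)\}^{1/2}\sin(2\pi/x)$, a version of the Doppler curve of Donoho and Johnstone (1994) with infinitely many oscillations, for which $\alpha=7/2$.

For $d=2$ we have $q=2/5$ and may take $\alpha=2$, $\beta=1$. A bounded surface whose second derivatives are continuous and bounded off finitely many curves of finite length therefore satisfies (C1). Jumps along those curves contribute nothing to the limit (2.6).

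Condition (C1) also holds when $d=1$ and $g$ is the integral of a function of bounded variation. In that case $M_\infty$ is at most the Hardy–Littlewood maximal function of the measure $|g''|$, which lies in weak $L^1$.

### 3.2. Efficiencies of some other designs

The following values are ratios of asymptotic errors, calculated from Section 2.2 with constant $\sigma$. We report no simulations, and the constants in the pilot experiment have not been tuned for finite samples.

For $g(x)=x^{1/2}$, the uniform design with optimal local bandwidth has efficiency $\frac25(\frac32)^{9/5}\approx0.83$. For the Doppler curve above it has efficiency zero, since $\int|g''|^{2/5}=\infty$.

Now take $g(x)=(x_1-\frac12)^3+(x_2-\frac12)^3$ and allow bandwidth matrices. Then $f_0$ is proportional to $\{(x_1-\frac12)(x_2-\frac12)\}_+^{1/5}$, so half of the square receives a vanishing fraction of the observations. The uniform design with optimal matrices has efficiency $\frac{32}9(\frac{25}{72})^{5/3}\approx0.61$. The best design with scalar bandwidths has efficiency $(\frac7{12})^{5/3}\approx0.41$.

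## 4. Proofs

### 4.1. Proof of Theorem 2.1

We may assume that $s<\infty$. The letter $C$ denotes non-random positive constants that do not depend on $k$, on the cube or on $x$. We attach an independent error in advance to every observation that might be requested, which does not change the law of the data. Three elementary facts will be used.

- **(F1)** If each of $2j-1$ independent variables falls outside a given interval with probability at most $\beta$, their median does so with probability at most $\binom{2j-1}j\beta^j\le(4\beta)^j$.
- **(F2)** The median of three independent copies $S_1,S_2,S_3$ of $S$ has fourth moment at most $3(ES^2)^2$, because its fourth power is at most $\sum_{i<j}S_i^2S_j^2$.
- **(F3)** Let $E_k\in\mathscr F_k$ be events that, with probability 1, occur for all large $k$. Suppose that ${\rm var}(S_k|\mathscr F_k)\le a_k$ on $E_k$, where the $a_k$ are non-random and summable. Then $S_k-E(S_k|\mathscr F_k)\to0$ with probability 1.

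Fact (F3) follows from Chebyshev's inequality and the Borel–Cantelli lemma. In applying it, note that any positive power of $\delta$ times any power of $k$ is summable.

**Step 1: The rough cubes.** We use the following theorem of Calderón and Zygmund (1961); see also Ziemer (1989, Section 3.8). Let $g\in L^s(\mathbb R^d)$, $1<s<\infty$, and let $Q(x,h)$ be the cube with centre $x$ and side $h$. Suppose that at each point $x$ of a measurable set there is an affine $\ell_x$ with $\|g-\ell_x\|_{s,Q(x,h)}=O(h^2)$ as $h\to0$. Then at almost every point of that set there is a polynomial $P_x$ of degree at most 2 with
$$\|g-P_x\|_{s,Q(x,h)}=o(h^2). \tag{4.1}$$

Extend $g$ by zero, and let $x$ be an interior point with $M_s(x)<\infty$. The best affine approximations on $Q(x,2^{-j})$ and $Q(x,2^{-j-1})$ differ by $O(4^{-j})$ uniformly on the smaller cube. Their values at $x$ and their gradients therefore converge, with errors $O(4^{-j})$ and $O(2^{-j})$ respectively. The limit serves as $\ell_x$. Thus (4.1) holds almost everywhere.

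Let $P_I$ be the projection of $g$ onto the quadratics in $L^2(I)$, and let $G_I$ be its Hessian. Put
$$e_I=\|g-P_I\|_{2,I},\qquad e_I^*=\|g-P_I\|_{s,I},\qquad\Lambda_I=\log^3(3+e_I^*/t_I).$$
The projection is bounded from $\|\cdot\|_{1,I}$ to $\|\cdot\|_{\infty,I}$, uniformly in $I$. Also, the Hessian of a quadratic $P$ has norm at most $Ch_I^{-2}\sup_I|P|$. Consequently
$$h_I^{-2}e_I^*+|G_I|\le CM_s(x)\quad(x\in I),\qquad h_I^{-2}e_I^*+|G_I-G(x)|\to0, \tag{4.2}$$
where the limit holds for almost every $x$ as $I$ shrinks to $x$. In particular $|G|\le CM_s$ almost everywhere, so $A<\infty$.

Let $\mathscr Q$ be the family of dyadic cubes that are no larger than the roots and satisfy $t_I<2^{d/4}$. It contains every cube that part (a)(iv) can visit, and it has $O(k)$ generations. By (2.5) and the boundedness of $g$,
$$\sum_{I\in\mathscr Q}v_I^2\le Ck\delta^d,\qquad 1\le\Lambda_I\le Ck^3.$$
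Define the non-random family $\mathscr R=\{I\in\mathscr Q:e_I^*>\bar\sigma t_I\}$, where $\bar\sigma=\sup\sigma$. We claim that
$$\sum_{I\in\mathscr R}v_I\Lambda_I\to0. \tag{4.3}$$

The sum equals $\int F_k$, where $F_k(x)$ is the sum of $\rho_I^{-d/2}\Lambda_I$ over those $I\in\mathscr R$ that contain $x$. Suppose that $e_I^*\le\omega h_I^2$ for all these cubes, and put $\gamma_I=\omega h_I^2/t_I$. The $\gamma_I$ exceed $\bar\sigma$ and are distinct terms of a geometric progression with ratio $2^{(d+8)/4}$. By (2.5), $\rho_I^{-d/2}=\omega^q\gamma_I^{-q}$. Hence
$$F_k(x)\le\omega^q\sum_I\gamma_I^{-q}\log^3(3+\gamma_I)\le C\omega^q.$$
By (4.2) we may always take $\omega=CM_s(x)$. Since $h_I\le\delta^{1/2}$, for almost every $x$ we may also take $\omega\to0$ as $k\to\infty$. Condition (C1) and dominated convergence give (4.3).

**Step 2: The test.** The sample variance of $k$ copies of $\varepsilon$ tends to 1 in probability. By (F1), the probability that any of the medians in (a)(i) has relative error above a fixed positive number is at most $k^d\{o(1)\}^k$, which is summable. Since $\sigma$ is uniformly continuous, $\sup|\hat\sigma-\sigma|\to0$ with probability 1.

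In this step and the next we condition on $\hat\sigma$, and work on the event that $\frac12\le\hat\sigma^2/\sigma^2\le2$ everywhere. On that event $2^{d+7}c_*\bar\sigma^2\le\theta^2\le C$.

Since $2^jt_I<2$ for $j\le J_I$, level $j$ of a test uses at most $Cj^{-2}t_I^{-2}$ observations. The whole test therefore uses at most $Cnv_I$. Put $\xi_I=1\{I\text{ accepted}\}\,e_I^2/(t_I^2\Lambda_I)$. We shall prove that
$$P(I\text{ rejected})\le2^{-d-1}\quad(I\in\mathscr Q\setminus\mathscr R),\qquad E\xi_I^2\le C\quad(I\in\mathscr Q). \tag{4.4}$$
Both statements are immediate if $t_I\ge1$, so assume that $t_I<1$.

The value $\Gamma=\sum c_ig(V_i)$ of a contrast is unchanged when $g$ is replaced by $g-P_I$. After this replacement, the $(p+1)!$ terms in the expansion of the determinant are orthogonal, and each has second moment $e_I^2$. (This is a case of Andréief's identity.) As the $c_i$ and $g$ are bounded, we obtain
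$$E\Gamma^2=e_I^2,\qquad E|\Gamma|^s\le C(e_I^*)^s,\qquad|\Gamma|\le C.$$
Given the $V_i$, Chebyshev's inequality shows that each level-$j$ estimate of $\Gamma$ errs by more than $\theta2^jt_I$ with probability at most $2^{-d-7}$. By (F1), their median does so with probability at most $2^{-(d+5)j}$. There are at most $4^j$ contrasts at level $j$, so
$$P(I\text{ rejected})\le\sum_{j\ge1}4^j\{2^{-(d+5)j}+P(|\Gamma|>\theta2^jt_I)\}\le2^{-d-2}+\frac{4e_I^2}{3\theta^2t_I^2}.$$
Outside $\mathscr R$ we have $e_I\le e_I^*\le\bar\sigma t_I$, and the first part of (4.4) follows.

For the second part put $S=|\Gamma|/(3\theta t_I)$. A level-$j$ contrast causes rejection with probability at least $\frac12P(S>2^j)$. Thus, for any $1\le j_0\le J_I$,
$$-\log P(I\text{ accepted})\ge\frac1{2j_0^3}\sum_{j=1}^{j_0}4^jP(S>2^j)\ge\frac1{2j_0^3}\Big\{\tfrac14E\min(S^2,4^{j_0})-1\Big\}.$$
Let $j_1$ be the least positive integer with $2^{-j_1(s-2)}ES^s\le1$, and take $j_0=\min(j_1,J_I)$. Then $j_0^3\le C\Lambda_I$. If $j_0=j_1$, then $E(S^2;S>2^{j_0})\le1$. If $j_0=J_I$, then $S\le C/t_I\le C2^{j_0}$. In either case $E\min(S^2,4^{j_0})\ge C^{-1}ES^2-1$. Therefore
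$$P(I\text{ accepted})\le C\exp\{-e_I^2/(Ct_I^2\Lambda_I)\},$$
which gives $E\xi_I^2\le C$.

**Step 3: The pilot experiment.** Let $\mathscr V$ be the set of visited cubes and $\mathscr C$ the set of cells. Put $\zeta_I=\sup_I|\tilde P_I-P_I|/t_I$. When we drop the subscript $I$ from a quantity attached to cells, we mean the corresponding piecewise constant function. We show that, with probability 1,
$$\sum_{\mathscr V}v_I\to0,\qquad\delta^{-4}\sum_{\mathscr C}|I|e_I^2\to0,\qquad\sum_{\mathscr C}v_I\zeta_I^2\to0,\qquad\int|\hat G-G|^q\to0. \tag{4.5}$$

Imagine that all cubes of $\mathscr Q$ have been tested, independently given $\hat\sigma$. Let $\mathscr S$ consist of the roots and of those cubes of $\mathscr Q$ whose parent is in $\mathscr R$. For $I\in\mathscr S$, let $\nu_I$ count the cubes $I'\subseteq I$ such that every dyadic $I''$ with $I'\subsetneq I''\subseteq I$ is rejected and lies outside $\mathscr R$. Each visited cube is counted by the smallest member of $\mathscr S$ that contains it. Hence $\sum_{\mathscr V}v_I\le\sum_{\mathscr S}v_I\nu_I$.

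The variable $\nu_I$ involves only tests of cubes whose smallest containing member of $\mathscr S$ is $I$. The $\nu_I$ are therefore independent. By (4.4), each is stochastically dominated by the total size of a branching process in which an individual has $2^d$ offspring with probability $2^{-d-1}$ and none otherwise. This process is subcritical, so $E\nu_I^2\le C$. It follows that $\sum_{\mathscr S}v_I\nu_I$ has mean at most $C(\delta^{d/4}+\sum_{\mathscr R}v_I)$ and variance at most $Ck\delta^d$. The first limit follows from (4.3) and (F3).

By (2.5),
$$\delta^{-4}\sum_{\mathscr C}|I|e_I^2\le\bar\sigma^2\sum_{\mathscr C}v_I+\sum_{\mathscr R}v_I\Lambda_I\xi_I.$$
The last sum has independent terms, mean tending to zero and variance at most $Ck^7\delta^d$. This proves the second limit.

Given the cells, the $\zeta_I$ are independent. Each sample mean in (a)(iv) is unbiased for the corresponding coefficient of $P_I$ and has variance at most $Ct_I^2$. Thus $E\zeta_I^4\le C$ by (F2). The third sum in (4.5) has conditional mean at most $C\sum_{\mathscr C}v_I$ and conditional variance at most $C\delta^d$, which proves the third limit.

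Finally, $\sum_{\mathscr C}\int_I|G_I-G|^q\to0$ by (4.2) and dominated convergence. Since $q<2$, (2.5) gives
$$|\hat G_I-G_I|^q\le C(\zeta_It_I/h_I^2)^q\le C(1+\zeta_I^2)\rho_I^{-d/2}.$$
The right-hand side has integral $C\sum_{\mathscr C}v_I(1+\zeta_I^2)\to0$. This completes the proof of (4.5).

**Step 4: The design and bandwidths.** Fix an outcome for which (4.5) holds and $\sup|\hat\sigma-\sigma|\to0$. Then $\int\rho^{-d/2}=\sum_{\mathscr C}v_I\to0$. Thus $\rho\to\infty$ and $\hat G\to G$ in measure, and the functions $|\hat G|^q$ are uniformly integrable. Put $y_I=\{{\rm tr}(D_I\hat G_ID_I)\}^2$ on regular cells, and $y=z=0$ elsewhere. We claim that the volume of the irregular cells tends to zero and that
$$z\to\phi,\qquad y\to\phi\qquad\text{in }L^1(\mathscr I). \tag{4.6}$$

Every subsequence has a further subsequence along which $\rho\to\infty$ and $\hat G\to G$ almost everywhere. Consider a point $x$ at which these limits hold. Its cell is eventually regular, and every fixed $D\in\mathscr B$ is eventually admissible in (2.1).

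Among matrices with $\sigma(\det D)^{-1/2}=u$, the infimum of $\{{\rm tr}(DGD)\}^2$ is $\phi^{1+8/d}u^{-8/d}$. The function
$$u+\tfrac d8\phi^{1+8/d}u^{-8/d},\qquad u>0,$$
has infimum $(1+d/8)\phi$. When $\phi>0$ this is attained only at $u=\phi$. Therefore
$$\limsup\,(z+\tfrac d8y)\le(1+\tfrac d8)\phi,\qquad y\ge\hat\phi^{1+8/d}z^{-8/d},$$
where $\hat\phi=\hat\sigma_I^{8/(d+8)}\chi(\hat G_I)^q\to\phi$. If $\phi=0$, the first relation gives $y,z\to0$. If $\phi>0$, the two relations force first $z\to\phi$ and then $y\to\phi$. This proves the claim about irregular cells, and proves (4.6) in the sense of convergence in measure.

On a regular cell the matrix $\max(1,|\hat G_I|)^{-4/(d+8)}\,{\rm Id}$ is admissible in (2.1). Substituting it shows that $y+z\le C(1+|\hat G|^q)$ for large $k$. Uniform integrability now gives (4.6).

In particular $Z\to A$, and $\hat f_k\to f_0$ in $L^1$ if $A>0$. For all large $k$ and all regular cells,
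$$C^{-1}k^{-d/2}\le z_I\le Ck^{d/2},\qquad C^{-1}k^{-d/2}\le Z\le C.$$
Put $\lambda_I=m_I\det B_I$. By (2.2), uniformly over regular cells,
$$m_I\sim nz_I/Z,\qquad\kappa_1\hat\sigma_I^2/\lambda_I\sim\delta^4d^{-1}\kappa_2b^4z_I. \tag{4.7}$$
Hence, for all large $k$,
$$m_I\ge C^{-1}nk^{-d/2},\qquad\lambda_I\ge C^{-1}\delta^{-4}k^{-d/2},\qquad(m_I\lambda_I)^{-1}\le C\delta^4/n. \tag{4.8}$$

**Step 5: Outer tiles and sample size.** Either a tile $T$ equals its cell $I$, or its parent violates (2.3). In both cases (2.5) gives
$$t_T\le2^{d/4},\qquad\rho_T^{-d/2}\le C(1+\rho_I^{-d/2}+|\hat G_I|^q).$$
Let $\mathscr O$ be the union of the outer tiles. For large $k$, the part of $\mathscr O$ in a regular cell lies within distance $C\delta L_I$ of the boundary of that cell. It therefore occupies at most a fraction $\min(1,C\rho_I^{-1/2})$ of the cell. By Step 4 and uniform integrability, with probability 1,
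$$|\mathscr O|\to0,\qquad\sum_{T\ \rm outer}v_T\le C\int_{\mathscr O}(1+\rho^{-d/2}+|\hat G|^q)\to0. \tag{4.9}$$

Apart from the main sample, step $k$ uses at most $Ck^{d+2}+Cn(\sum_{\mathscr V}v_I+\sum_{\rm outer}v_T)=o(n_k)$ observations. Since $n_k$ grows geometrically, the total over all steps up to $k$ is also $o(n_k)$.

Let $\mathscr F$ be generated by part (a) of all the steps. It is independent of the $U_i$. Put $\bar m_k=\max_{l\le k}m_l$. After step $k$ the main sample has size $\sum_i1\{i\le\bar m_k(U_i)\}$. Given $\mathscr F$, this is a sum of independent indicators with mean $\int\bar m_k\le\sum_{l\le k}n_l\le Cn_k$. By (F3),
$$N_k=\int\bar m_k+o(n_k)\le Cn_k$$
for all large $k$, with probability 1. If $A>0$ then, for large $k$,
$$n_k-1\le\int\bar m_k\le n_k+\sum_{l\le k}n_l\int|\hat f_l-f_0|=n_k+o(n_k),$$
so that $N_k/n_k\to1$.

**Step 6: The weights.** Write $\hat g_k(x)=\sum_iw_i(x)Y_i$, where $(X_i,Y_i)$ runs over the observations used in part (b) of step $k$. Each $w_i$ vanishes outside the cell that contains $X_i$.

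Let $x$ lie in an inner tile of $I$, and put $u_i=B_I^{-1}(U_i-x)$. Let $\Psi$ be either $K^2$ or the product of $K$ and a monomial of degree at most 2. Given $\mathscr F$, the variable $\lambda_I^{-1}\sum_{i\le m_I}\Psi(u_i)$ has mean $\int\Psi$. By Bernstein's inequality and (4.8), it differs from its mean by more than $\delta$ with probability at most $2\exp(-\lambda_I\delta^2/C)\le2e^{-1/\delta}$ for large $k$.

On each inner tile this variable is a Hölder continuous function of $x$, with constant bounded by a power of $n$. The number of tiles is also bounded by a power of $n$. A union bound over a grid of polynomial size and the Borel–Cantelli lemma give, with probability 1,
$$\lambda_I^{-1}\sum_{i\le m_I}\Psi(u_i)=\int\Psi+O(\delta)$$
uniformly over the inner tiles. The normalized moment matrix of the local linear fit is therefore ${\rm diag}(1,\mu_2\,{\rm Id})+O(\delta)$. Hence, uniformly,
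$$w_i(x)=\frac{K(u_i)}{\lambda_I}\{1+O(\delta)\},\qquad\sum w_iu_iu_i^{\rm T}=\mu_2\,{\rm Id}+O(\delta),\qquad\sum w_i^2=\frac{\kappa_1+O(\delta)}{\lambda_I}. \tag{4.10}$$

Now let $T$ be an outer tile and $m=\lceil t_T^{-2}\rceil$. An affine function $\ell$ attains its largest modulus on the closure of $T$ at a corner. On the subcube of side $h_T/4$ at that corner, $|\ell|\ge\frac12\sup_T|\ell|$. Thus the points sampled for $T$ satisfy $\sum\ell(X_i)^2\ge\frac14m\sup_T\ell^2$. The reproducing kernel of the least-squares fit is then at most $4/m$ on the diagonal. By the Cauchy–Schwarz inequality, $|w_i(x)|\le4/m\le4t_T^2$.

Put $\alpha_i=1/m_I$ for a main-sample point in $I$, and $\alpha_i=|T|t_T^2$ for a point sampled for the outer tile $T$. Note that $|T|t_T^4=\delta^4/n$ by (2.5). Combining the two cases with (4.8), we find that with probability 1, for all large $k$, the weights reproduce affine functions and
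$$\sum_i|w_i(x)|\le C,\qquad\int w_i^2\le C\delta^4/n,\qquad\int|w_i|\le C\alpha_i,\qquad\alpha_i\le C\delta^{4+d/2}. \tag{4.11}$$

**Step 7: The bias.** Write $Wu(x)=\sum w_i(x)u(X_i)$. On each cell decompose $g=\tilde P+R_0+R_1$, where $R_0=g-P_I$ and $R_1=P_I-\tilde P_I$. By (4.5) and (4.11), $\int R_0^2=o(\delta^4)$ and
$$\int R_1^2+\int(WR_1)^2\le C\sum_{\mathscr C}|I|t_I^2\zeta_I^2=o(\delta^4).$$

The Cauchy–Schwarz inequality and (4.11) give $\int(WR_0)^2\le C\sum\alpha_iR_0(X_i)^2$. Here the term belonging to $U_i$ is $R_0(U_i)^2/m_k(U_i)$ if $i\le m_k(U_i)$, and zero otherwise. Given $\mathscr F$, all the terms are independent and their sum has mean at most $C\int R_0^2$. Since $R_0$ is bounded, each term is at most $C\delta^{4+d/2}$. On the event that (4.8) holds and $\int R_0^2\le\delta^4$, the sum divided by $\delta^4$ therefore has conditional variance at most $C\delta^{d/2}$. By (F3), $\int(WR_0)^2=o(\delta^4)$ with probability 1.

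Thus $Wg-g$ and $W\tilde P-\tilde P$ differ by $o(\delta^2)$ in $L^2(\mathscr I)$. On an outer tile with $t_T<1$, reproduction of affine functions and (2.3) give $|W\tilde P-\tilde P|\le Ch_T^2|\hat G_I|\le Ct_T$. On an outer tile with $t_T\ge1$ we have directly $|Wg-g|\le C\le Ct_T$. By (2.5) and (4.9), $\int_{\mathscr O}(Wg-g)^2=o(\delta^4)$.

On the inner tiles, (4.10) gives
$$W\tilde P-\tilde P=\tfrac12\sum w_i\,u_i^{\rm T}B_I\hat G_IB_Iu_i=\tfrac12\mu_2\delta^2b^2\,{\rm tr}(D_I\hat G_ID_I)+O(k^3\delta^3).$$
Using (4.6) and $|\mathscr O|\to0$, we conclude that with probability 1,
$$\delta^{-4}\int(Wg-g)^2=\tfrac14\kappa_2b^4A+o(1). \tag{4.12}$$

**Step 8: The stochastic terms.** Condition on $\mathscr F$ and on all the design points of part (b). No choice made by the algorithm depends on the responses in part (b), so their errors $\varepsilon_i$ remain independent copies of $\varepsilon$. Put $\bar w_i=\sigma(X_i)w_i$ and $a_{ij}=\int\bar w_i\bar w_j$. Then
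$$\begin{aligned}\int(\hat g_k-g)^2={}&\int(Wg-g)^2+\sum_ia_{ii}+\sum_ia_{ii}(\varepsilon_i^2-1)\\&+\sum_{i\ne j}a_{ij}\varepsilon_i\varepsilon_j+2\sum_i\varepsilon_i\int(Wg-g)\bar w_i.\end{aligned}\tag{4.13}$$

The outer tiles contribute at most $C\sum_{\rm outer}|T|t_T^2=o(\delta^4)$ to $\sum a_{ii}$. On the inner tiles we use (4.7) and (4.10), together with the fact that $\sigma(X_i)/\hat\sigma_I\to1$ uniformly over $X_i\in I$. By (4.6), this gives
$$\delta^{-4}\sum a_{ii}=d^{-1}\kappa_2b^4A+o(1). \tag{4.14}$$

By (4.11), $|a_{ij}|\le C\delta^4/n$ and $\sum_{i,j}|a_{ij}|\le C$. Hence $\sum_{i,j}a_{ij}^2\le C\delta^{8+d}$, and the off-diagonal sum in (4.13) has conditional variance at most $C\delta^{8+d}$. The same bound shows that the Gram matrix $(a_{ij})$ has operator norm at most $C\delta^{4+d/2}$. The last term of (4.13) therefore has conditional variance at most $C\delta^{4+d/2}\int(Wg-g)^2$, which is at most $C\delta^{8+d/2}$ for large $k$. By (F3), both terms are $o(\delta^4)$ with probability 1.

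For large $k$, the sum $\delta^{-4}\sum a_{ii}(\varepsilon_i^2-1)$ has at most $Cn_k$ terms, with coefficients in $[0,C/n_k]$. Because $n_k$ grows geometrically and $E\varepsilon^2<\infty$,
$$\sum_kn_kP(\varepsilon^2>n_k)<\infty,\qquad\sum_kn_k^{-1}E(\varepsilon^4;\varepsilon^2\le n_k)<\infty.$$
By the first series, with probability 1 we may replace every $\varepsilon_i^2$ by $\varepsilon_i^21\{\varepsilon_i^2\le n_k\}$ for all large $k$. The resulting sum has conditional mean $O\{E(\varepsilon^2;\varepsilon^2>n_k)\}=o(1)$. By the second series and (F3), it tends to zero with probability 1.

Since $b\to(d\kappa_1A/\kappa_2)^{1/(d+4)}$, equations (4.12)–(4.14) now give
$$n_k^{4/(d+4)}\int(\hat g_k-g)^2\to\Big(\frac14+\frac1d\Big)\kappa_2A\Big(\frac{d\kappa_1A}{\kappa_2}\Big)^{4/(d+4)}=\kappa A^{(d+8)/(d+4)}.$$
By Step 5, $N_k\sim n_k$ when $A>0$ and $N_k=O(n_k)$ when $A=0$. This proves (2.6), and (2.7) follows from (2.4). $\square$

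### 4.2. Proof of Theorem 2.2

Choose terms $n(j)\ge2^{j^2}$ of the sequence $n_k$, so that $2^j=n(j)^{o(1)}$. For each $j\ge1$ we shall select a dyadic cube $Q_j$ and divide it into $\tau_j$ dyadic subcubes $T$ of side $h_j$. Let $\psi$ be a bounded function that vanishes outside $(0,1)^d$, with $\int\psi^2>0$. Let $\psi_T$ be its copy on $T$, of the same height. With independent symmetric signs $\omega_{jT}$, put
$$g_j=\sum_{T\subseteq Q_j}\omega_{jT}\psi_T,\qquad g=\sum_{j\ge1}2^{-j}g_j.$$

Call a subcube of $Q_j$ *empty* if it contains none of the first $n(j)$ design points. Condition on the errors, the randomization, the set of empty subcubes of $Q_j$, and all signs except those of these subcubes. Changing the remaining signs does not alter the first $n(j)$ observations. They are therefore still independent and symmetric, and the estimator $\check g$ based on these observations is fixed.

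For an empty $T$, the integral $\int_T(\check g-g)^2$ now depends only on $\omega_{jT}$. By the parallelogram law it is at least $4^{-j}|T|\int\psi^2$ for one of the two signs. If at least half of the subcubes are empty, Hoeffding's inequality shows that
$$\int(\check g-g)^2\ge C^{-1}4^{-j}|Q_j| \tag{4.15}$$
with conditional probability at least $1-e^{-\tau_j/C}$.

In each construction below, $\tau_j$ grows at least as fast as a power of $n(j)$, and with probability 1 at least half of the subcubes are empty for all large $j$. Hence (4.15) holds for all large $j$ with probability 1. By Fubini's theorem, the same is true for some fixed choice of the signs.

For (i) and (ii), take $\psi$ infinitely differentiable, and let $|Q_j|$ be the largest volume of a dyadic cube that does not exceed $h_j^{2a}$. Then $\tau_j\asymp h_j^{2a-d}$. The maximal function $M_\infty$ of $g_j$ is at most $C\min\{h_j^{-2},{\rm dist}(x,Q_j)^{-2}\}$. Integrate its $a$th power separately over the concentric cube of three times the side of $Q_j$ and over the complement. Since $2a<d$, the result is at most
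$$C|Q_j|h_j^{-2a}+C\int_{[-1,1]^d}\|x\|^{-2a}\,dx\le C.$$
The maximal function is subadditive in $g$. Using Minkowski's inequality if $a\ge1$, and subadditivity of $u^a$ if $a<1$, we obtain $\int M_\infty^a<\infty$ for $g$, whatever the signs. The series for $g$ converges uniformly, so $g$ is continuous.

For (i), let $h_j$ be the largest dyadic length for which $\tau_j\ge2n(j)$, and place $Q_j$ anywhere. At least half of its subcubes are empty, and $|Q_j|\asymp n(j)^{-2a/(d-2a)}$. Now (4.15) gives (2.8).

For (ii), let $h_j$ be the largest dyadic length with $h_j^{-d}\ge2^{j+1}n(j)$. The law of the design does not depend on $g$. We may therefore place $Q_j$ so that the expected number of the first $n(j)$ design points in it is at most $n(j)|Q_j|\le2^{-j-1}\tau_j$. By Markov's inequality, fewer than half of its subcubes are empty with probability at most $2^{-j}$, which is summable. Since $|Q_j|\asymp\{2^jn(j)\}^{-2a/d}$, (4.15) again gives (2.8).

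For (iii), let $\psi$ be the indicator of $(0,1)^d$, let $Q_j=[2^{-j},2^{1-j})^d$, and take $\tau_j\ge2n(j)$. The cubes $Q_j$ are disjoint, so $g$ is bounded and locally constant at almost every point. The right-hand side of (4.15) is $n(j)^{-o(1)}$, which gives (2.8) for every $\gamma>0$. $\square$
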